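# Sharp Thresholds for the Exact Reconstruction of Noisy Pooled Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Each of $n$ agents carries a hidden bit, and $k$ of these bits are one. A query is a multi-set of at most $n/2$ agents. In the noisy channel model of Hahn-Klimroth and Kaaser, every occurrence of an agent is read through an independent binary channel, and only the sum of the readings is reported. They recover all bits from $O(k\ln n)$ non-adaptive queries if $k=n^\theta$ and there are no false positives, and from $O(n\ln n)$ queries otherwise.

We determine the optimal number of queries over all non-adaptive designs. It has order $k$ in the first case and order $n/\ln n$ for linear $k$. With false positives and $k=n^\theta$, it has order $\sqrt{n\ln n}$, $\sqrt n\ln n$ or $k$ according as $\theta<1/2$, $\theta=1/2$ or $\theta>1/2$. Apart from this one boundary case we also find the leading constant. A distributed algorithm with almost linear work always attains the optimal order. It attains the optimal constant as well, unless there are false positives and $\theta\le1/2$. Finally, we determine the optimal order when an agent may occur at most $W$ times in a query.

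**Index Terms.** Pooled Data, Noisy Channel, Exact Reconstruction, Sharp Threshold, Query Design

## I. Introduction

Suppose that $k$ out of $n$ agents hold the bit one and all others hold the bit zero. We may attach query nodes to the network of agents, each of which measures a multi-set of agents and reports the sum of their bits. All measurements take place in parallel. The pooled data problem asks for a query design and a reconstruction algorithm that together identify every bit from as few queries as possible.

We study this problem in the *noisy channel model* of Hahn-Klimroth and Kaaser [1]. A one is misread with probability $p$ and a zero with probability $q$. The errors are independent, also among several occurrences of the same agent in one query. The case $q=0$ is the *Z-channel* (Z), and the case $q>0$ is the *general noisy channel* (GNC). We consider the *sublinear regime* $k=\lfloor n^\theta\rfloor$ and the *linear regime* $k=\lfloor\zeta n\rfloor$, where $\theta,\zeta\in(0,1)$.

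In [1], every query consists of $n/2$ agents drawn uniformly with replacement, so repetitions occur by chance. We keep the noise model and the limit of $n/2$ readings per query, but choose the repetitions deliberately. Repeating all members of a query $u$ times multiplies the signal by $u$ and the noise by only $\sqrt u$. On the other hand, fewer agents fit into the query. This paper finds the optimal balance.

### A. Our Contribution

We call $m^*$ a *sharp threshold* if, for every $\varepsilon>0$,

- some design with at most $(1+\varepsilon)m^*$ queries permits exact reconstruction with high probability (w.h.p.), and
- on every design with at most $(1-\varepsilon)m^*$ queries, every algorithm fails w.h.p.

We call $m^*$ the *optimal order* if the same holds with $O(m^*)$ and $o(m^*)$ queries, respectively.

Let $H(\zeta)=-\zeta\ln\zeta-(1-\zeta)\ln(1-\zeta)$. For $\theta<1/2$ and integers $t\ge0$ put $\beta=1/2-\theta$, $R_t=1-\theta-t\beta$, and

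$$F_0=(1+\sqrt\theta)^2,\qquad F_1=\big(\sqrt{1/2}+\sqrt\theta\big)^2,\qquad F_t=\tfrac t{t-1}\max\{R_t,0\}\quad(t\ge2).$$

With $D_i=F_{i-1}-F_i$, define

$$c(\theta)=\min_{z\in\{D_1,D_2\}}\Big(2\sqrt z+\sqrt{D_2+D_3-z}\Big)+\sum_{i\ge4}\sqrt{D_i}.$$

Only finitely many terms are non-zero. For example, $c(1/4)\approx2.60$.

**Theorem 1 (Noisy Channel Model).** *Let $p,q\ge0$ be constants with $0<p+q<1$. For queries of size at most $n/2$, the last column of the table gives the sharp threshold.*

| Regime | Channel | Order of the bound in [1] | Sharp threshold |
|---|---|---|---|
| Sublinear | Z | $k\ln n$ | $2\dfrac{1-\theta}{\theta}\,k$ |
| Sublinear, $\theta>1/2$ | GNC | $n\ln n$ | $2\dfrac{1-\theta}{2\theta-1}\,k$ |
| Sublinear, $\theta<1/2$ | GNC | $n\ln n$ | $2c(\theta)\dfrac{\sqrt{q(1-q)}}{1-p-q}\sqrt{n\ln n}$ |
| Linear | Z/GNC | $n\ln n$ | $2H(\zeta)\dfrac n{\ln n}$ |

*For the GNC with $\theta=1/2$, the optimal order is $\sqrt n\ln n$.*

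*Algorithm 1 needs a constant number of communication rounds and total work $n^{1+o(1)}$. It attains the first, second and fourth threshold, and the optimal order in the remaining cases.*

We refer to the third row as the *sparse GNC case*. There, the sharp constant is attained by Algorithm 2, which uses exhaustive search.

The next theorem shows how many repetitions are needed for which gain. A design is *$W$-bounded* if no agent occurs more than $W$ times in a query. Here $W=W(n)$ is an integer with $1\le W\le n/2$. Let

$$\nu=\begin{cases}k&\text{if }q=0,\\ n&\text{if }q>0,\end{cases}\qquad w=\begin{cases}\min\{W,\lceil\sqrt{n\ln n}\,\rceil\}&\text{in the sparse GNC case},\\ \min\{W,k\}&\text{otherwise},\end{cases}$$

and

$$\rho=\frac{wk}\nu,\qquad L=\ln\binom nk,\qquad m_0=\frac{2L}{\ln(1+\rho)},\qquad m_1=\frac{k\ln n}\rho=\frac{\nu\ln n}w.$$

**Theorem 2 (Bounded Multiplicities).** *Let $p,q$ be as in Theorem 1, and suppose that $\rho$ is bounded or tends to infinity. Then the optimal order among $W$-bounded designs is $m_0+m_1$. If $m_1=o(m_0)$, then $m_0$ is a sharp threshold among these designs. In both statements the upper bound is attained by Algorithm 1.*

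*Remark.* The case $W=1$ shows that the orders in [1] cannot be improved without repetitions. Every $W\to\infty$ improves them by an unbounded factor. For instance, $W\sim\ln n/\ln\ln n$ is the order of the largest multiplicity in the random design of [1]. This value already reduces $k\ln n$ to $k\ln n/\ln\ln n$, and $n\ln n$ to $n\ln\ln n$.

### B. Related Work

The closest work is [1]. Hahn-Klimroth, Kaaser and Rau [2] study approximate recovery in the same noise model on doubly regular random designs. Li, Sangwan, Li and Mazumdar [3] treat the Z-channel with $0/1$ matrices. They obtain upper bounds of order $k\ln n$, and a lower bound of this order under a condition on the design. Scarlett and Cevher [4] show that noise can force $\Omega(n\ln n)$ queries in the linear regime. We know of no earlier exact reconstruction scheme for the noisy channel model that improves on the orders in [1].

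Without noise and without repetitions, the thresholds are $2\frac{1-\theta}\theta k$ in the sublinear regime [5], [6], [7] and $2H(\zeta)n/\ln n$ in the linear regime [4]. The first and last rows of Theorem 1 attain these values under noise. The efficient noiseless scheme of [8] exceeds the former value by the factor $(1+\sqrt\theta)/(1-\sqrt\theta)$. It is also observed in [8] that a single noiseless query suffices if exponential multiplicities are allowed, which the size limit excludes here. Non-binary test matrices under other error models appear in [9], [10].

Several of our tools are borrowed. Decoding a sum of signatures through a linear code is an idea from random access communication [11], [12], which builds on compute-and-forward [13]. Power sums, in the form of BCH codes, were used for pooled data in [14]. Our correction step adapts the hashing and median technique of [15]. The first lower bound starts from the inequality of Verdú and Han [16]. The treatment of the sparse GNC case is modelled on the random coding and sphere packing bounds [17], with errors classified by their overlap with the truth as in [18].

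## II. Model

The agents are $1,\dots,n$. The ground truth $\sigma\in\{0,1\}^n$ is uniform among the vectors of weight $k$, and $S$ denotes its support. Members of $S$ are called *one-agents*.

A design is a matrix $A\in\mathbb N_0^{m\times n}$, where $A_{aj}$ is the multiplicity of agent $j$ in query $a$. The size of every query satisfies

$$g_a=\sum_jA_{aj}\le\Gamma=\lfloor n/2\rfloor.$$

The design may be random but is independent of $\sigma$. The algorithm knows $A$, $k$, $p$ and $q$.

### A. Noisy Channel Model

Let $X_a=\sum_jA_{aj}\sigma_j$. Given $A$ and $\sigma$, the query results are independent, with

$$Y_a\sim\mathrm{Bin}(X_a,1-p)+\mathrm{Bin}(g_a-X_a,q)$$

and independent summands. Put $\delta=1-p-q$. Then $\hat X_a=(Y_a-qg_a)/\delta$ is an unbiased estimate of $X_a$, and the conditional variance of $Y_a$ is

$$V_a=p(1-p)X_a+q(1-q)(g_a-X_a)\le X_a+qg_a.\tag{1}$$

## III. Algorithms

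A *random balanced partition* into $B$ groups assigns the agents uniformly at random to groups of prescribed sizes that differ by at most one.

### A. The Two-Step Algorithm

Algorithm 1 uses two sets of queries, which are measured simultaneously. The block queries yield an estimate $\tau$ with few errors. The correction queries then let each agent determine its own bit.

*Block queries.* These are used in the sublinear regime if $\rho\to\infty$, and in the linear regime if $W\ge\ln n$. Let $\Lambda=\ln\rho$. Let $b=1$ in the sublinear regime and $b=\lceil(\ln\ln n)^2\rceil$ in the linear regime, and put

$$N=b\left\lceil\frac{\Lambda^4n}{bk}\right\rceil,\qquad h=\left\lceil\frac{Nk}n+\Lambda^3\right\rceil.$$

We form $\lfloor n/N\rfloor$ disjoint blocks of $N$ agents. Each block has a leader and is identified with $\{1,\dots,N\}$. Agent $j$ of a block receives a signature $\mathrm{sg}(j)\in\{0,\dots,M-1\}$, which is constructed in Lemma 3.

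Choose a prime $Q$ between $\sqrt\rho/\Lambda^5$ and $2\sqrt\rho/\Lambda^5$, and set

$$Q_0=\Big\lfloor\frac Qh\Big\rfloor,\quad r=\Big\lceil\frac{\ln M}{\ln Q_0}\Big\rceil,\quad r'=\Big\lceil\frac r\Lambda\Big\rceil,\quad r_0=\Big\lfloor\frac r{\Lambda^5}\Big\rfloor,\quad u_0=\Big\lfloor\frac w{4\Lambda^4Q}\Big\rfloor.$$

Let $G\in\mathbb F_Q^{r'\times r}$ be uniformly random and let $\mathcal C=\{(z,Gz):z\in\mathbb F_Q^r\}$. Let $\gamma(j)\in\{0,\dots,Q-1\}^{r+r'}$ be the word of $\mathcal C$ whose first $r$ symbols are the base-$Q_0$ digits of $\mathrm{sg}(j)$. Each block has $r+r'$ queries. The $i$-th of them contains agent $j$ exactly $u_0\gamma_i(j)$ times.

*Correction queries.* We draw $d$ independent random balanced partitions into $B$ groups. Every group is measured by $C_0=\lceil128/\delta^2\rceil$ identical queries, which contain each member $u$ times. The parameters $u,B,d$ are given in Lemma 5.

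> **Algorithm 1: Two-Step Reconstruction**
>
> **I. Measure.** Perform all queries in parallel and set $\tau=0$.
>
> **II. Decode the blocks.** The leader of each block does the following.
> 1. Round the values $\hat X_a/u_0$ of the block to integers and reduce them modulo $Q$.
> 2. Find a word of $\mathcal C$ within Hamming distance $r_0$ by trying all error patterns.
> 3. Read its first $r$ symbols as digit sums, compute the sum of the signatures, and obtain a set of agents by Lemma 3.
> 4. If these steps return a set of at most $h$ agents, set $\tau_j=1$ for its members.
>
> **III. Correct locally.**
> 1. For each group, average $\hat X_a/u$ over its $C_0$ queries, subtract the sum of the $\tau_i$ over the group, and send this residual to all members.
> 2. For each partition, agent $j$ votes one if the residual of its group plus $\tau_j$ exceeds $1/2$, and zero otherwise.
> 3. Each agent outputs the majority of its $d$ votes.

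In the linear regime with $W<\ln n$ we do something simpler. Every agent is measured alone, with multiplicity $W$, in $\lceil4\ln n/(\delta^2W)\rceil$ queries. It outputs one if the average of its readings exceeds $q+\delta/2$.

### B. Pairwise Comparison

This algorithm is used only in the sparse GNC case. Put

$$\lambda=\sqrt{2\Gamma q(1-q)\ln n},\qquad m_\circ=\frac{n\lambda}{\delta\Gamma}\sim\frac{2\sqrt{q(1-q)}}\delta\sqrt{n\ln n}.$$

The design depends on a fixed vector $v=(v_1,\dots,v_d)$ of positive reals and has $d$ independent layers. Layer $i$ is a random balanced partition into $B_i=\lceil v_im_\circ\rceil$ groups. Each group forms one query, in which every member has multiplicity $u_i=\lfloor\Gamma/\lceil n/B_i\rceil\rfloor$. The number of queries is $(1+o(1))\|v\|_1m_\circ$.

For a set $K$ of agents write

$$y_a=\frac{Y_a-qg_a}\lambda,\qquad\mu_a(K)=\frac\delta\lambda\sum_{j\in K}A_{aj}.$$

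Then $y_a$ has conditional mean $\mu_a(S)$. In layer $i$, each one-agent in the query contributes $\delta u_i/\lambda=v_i+o(1)$ to this mean. We write $z_+=\max\{z,0\}$.

> **Algorithm 2: Pairwise Comparison**
>
> 1. For all distinct $k$-sets $T,T'$, with $\ell=|T\setminus T'|$, compute
> $$\psi_a=\min\Big\{n^{(y_a-\mu_a(T\cap T'))_+^2},\ \frac{\sqrt n}\ell\Big\},\qquad\Psi_j=\prod_{a\ni j}\psi_a.$$
> 2. Say that $T$ *beats* $T'$ if $\prod_{j\in T\setminus T'}\Psi_j>\prod_{j\in T'\setminus T}\Psi_j$.
> 3. Output the set that beats all others, if there is one.

The product defining $\Psi_j$ runs over the $d$ queries that contain $j$. The second term in the minimum accounts for the chance that a large result is caused by another of the $\ell$ undecided one-agents.

## IV. Analysis

### A. Preliminaries

Throughout, $n$ is large, and implicit constants may depend on $p,q,\theta,\zeta,\varepsilon$. The probabilistic tools are stated in the appendix. In the sublinear regime $L\sim(1-\theta)k\ln n$. In the linear regime $L\sim H(\zeta)n$ and $\rho=\Theta(W)$.

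For lower bounds it suffices, by averaging, to consider deterministic designs and algorithms. We also discard empty queries. Complementing all bits and all readings replaces $(k,p,q)$ by $(n-k,q,p)$. In the linear regime this changes $\rho$ by at most a constant factor. We may therefore assume there that $p>0$, or that $q>0$, whichever is convenient.

### B. The Two-Step Algorithm

For Lemmas 3 and 4, assume that block queries are used. Then $\rho\to\infty$, so we are not in the sparse GNC case, and $\rho\le w\le k$. Moreover $N\sim\Lambda^4n/k$ and $h\sim\Lambda^4$.

Let $\chi=\min\{\rho,\ln n\}$, and call a probability *negligible* if it is at most $\chi^{-\omega(1)}$. As $\Lambda\le\chi$, multiplication by a fixed power of $\Lambda$ preserves this property. Fix a block and let $T$ be its set of one-agents. By Bernstein's inequality, $\mathbb P(|T|>h)\le e^{-\Omega(\Lambda^2)}$, which is negligible.

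**Lemma 3.** *There are (possibly random) signatures with $\ln M\sim NL/n$ such that, except with negligible probability, $T$ can be computed from $\sum_{j\in T}\mathrm{sg}(j)$ in time $Nn^{o(1)}$.*

*Proof. Sublinear case.* Take a prime $P$ with $N<P\le2N$ and put

$$\mathrm{sg}(j)=\sum_{i=1}^h(j^i\bmod P)(hP)^{i-1},\qquad M=(hP)^h.$$

Then $\ln M\sim\Lambda^4\ln(n/k)\sim NL/n$. If $|T|\le h$, adding the signatures in base $hP$ produces no carries. The digits therefore give the first $h$ power sums of $T$ in $\mathbb F_P$. Since $P>h$, Newton's identities yield the polynomial $z^{h-|T|}\prod_{j\in T}(z-j)$. Evaluating it at $1,\dots,N$ reveals $T$.

*Linear case.* Split the block into cells of size $b$. Call a subset of a cell *typical* if its size is within $b^{7/8}$ of $bk/n$. A cell has $J=\exp((H(\zeta)+o(1))b)$ typical subsets. Let $M_0=J\lceil\exp(b^{3/4})\rceil$, and give the agents independent uniform labels $z_j\in\{0,\dots,M_0-1\}$. For $j$ in the $i$-th cell put $\mathrm{sg}(j)=z_j(bM_0)^{i-1}$. Then $M=(bM_0)^{N/b}$ has the required size.

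The base-$bM_0$ digits of the signature sum are the label sums of $T$ in the cells. In each cell we search for a typical subset with this label sum, which takes time $2^{O(b)}=n^{o(1)}$. By Hoeffding's inequality, the true subset is atypical with probability at most $2\exp(-2b^{3/4})$. Another typical subset has the same sum with probability at most $J/M_0\le\exp(-b^{3/4})$. Both probabilities are $(\ln n)^{-\omega(1)}$, and there are $O(\Lambda^4)$ cells. ∎

**Lemma 4.** *The block queries form a $W$-bounded design with $(1+o(1))m_0$ queries. Step II takes total time $n^{1+o(1)}$, and w.h.p. $\|\tau-\sigma\|_1\le k/\chi^3$.*

*Proof.* All multiplicities are at most $u_0Q\le w$, and all sizes are at most $Nu_0Q\le(1+o(1))wn/(4k)\le\Gamma$. Since $\ln Q\sim\ln Q_0\sim\Lambda/2$, we have $r\sim2NL/(n\Lambda)$. Hence the number of queries is $\lfloor n/N\rfloor(r+r')\sim m_0$. Also $r=\Omega(\Lambda^3)$ and $r=O(\Lambda^3\ln n)$.

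The number of vectors in $\mathbb F_Q^{r+r'}$ of weight at most $2r_0$ is at most

$$\binom{2r}{2r_0}Q^{2r_0}\le\exp\big(O(r/\Lambda^4)\big)=n^{o(1)}.$$

Together with Lemma 3, this gives the running time. A fixed non-zero vector lies in $\mathcal C$ with probability at most $Q^{-r'}\le e^{-r/3}$. Thus the minimum distance of $\mathcal C$ exceeds $2r_0$, except with negligible probability.

Condition on the design and on a set $T$ with $|T|\le h$. Since $u_0=\Theta(w\Lambda/\sqrt\rho)$, inequality (1) gives

$$V_a\le u_0Q(h+qN)=O(w\nu/k)=O(w^2/\rho)=O(u_0^2/\Lambda^2)$$

for every query of the block. As $u_0\ge\Lambda^2$, Bernstein's inequality shows that $|\hat X_a-X_a|\ge u_0/2$ has probability at most $e^{-\Omega(\Lambda^2)}$. By Markov's inequality, more than $r_0$ values are rounded incorrectly with probability at most $2\Lambda^5e^{-\Omega(\Lambda^2)}$, which is negligible.

Outside these events the leader finds the codeword $\sum_{j\in T}\gamma(j)\bmod Q$. Its first $r$ symbols equal the digit sums over the integers, because $h(Q_0-1)<Q$. They determine $\sum_{j\in T}\mathrm{sg}(j)$. By Lemma 3, the block is decoded incorrectly only with negligible probability.

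An incorrectly decoded block causes at most $h+|T|$ errors, and $\mathbb E(h+|T|)^2=O(\Lambda^8)$. The agents outside all blocks include $O(\Lambda^4)$ one-agents in expectation. The Cauchy–Schwarz inequality therefore gives $\mathbb E\|\tau-\sigma\|_1\le k\chi^{-\omega(1)}$, and Markov's inequality completes the proof. ∎

**Lemma 5.** *Fix $\sigma$ and $\tau$ with $\|\tau-\sigma\|_1\le\ell$. With either of the following choices, the correction queries form a $W$-bounded design, and Step III outputs $\sigma$ with probability at least $1-1/n$.*

*(i) Take $u=\min\{w,\lfloor\sqrt\nu\rfloor\}$, $B=\min\{n,\lceil8\ell+8\nu/u\rceil\}$ and $d=\lceil16\ln n\rceil$. This uses $O(m_1+(\ell+\sqrt\nu)\ln n)$ queries.*

*(ii) In the sparse GNC case with $w\ge\sqrt n$ and $\ell=k$, take $u=w$, $B=8w$ and $d=\lceil8n\ln n/(\beta w^2)\rceil$. This uses $O(m_1)$ queries.*

*Proof.* The number of queries is $C_0Bd$. Each has size $u\lceil n/B\rceil\le2un/B\le n/4$.

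Fix an agent $j$. Its votes are independent. A vote can be wrong for only two reasons:

- The group of $j$ contains another agent on which $\tau$ is wrong. This has probability at most $\ell/B$, and is impossible if $B=n$.
- The average of $\hat X_a/u$ deviates by at least $1/2$ from the number of one-agents in the group.

(i) The first event has probability at most $1/8$. Since $uB\ge\nu$, inequality (1) gives $\mathbb EV_a\le u(2+2\nu/B)\le4u^2$ for the group of $j$. By Chebyshev's inequality, the second event has probability at most $16/(\delta^2C_0)\le1/8$. By Hoeffding's inequality, at least half of the votes are wrong with probability at most $e^{-d/8}\le n^{-2}$.

(ii) Put $z=w^2/n\in[1,2\ln n]$. The queries of a group comprise at most $C_0n/4$ readings. By Hoeffding's inequality, the second event has probability at most $2\exp(-2C_0\delta^2z)\le2e^{-256z}$. A vote is thus wrong with probability

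$$\pi\le n^{-\beta}/8+2e^{-256z}\le\tfrac14e^{-\beta z/2}.$$

At least half of the votes are wrong with probability at most $(4\pi)^{d/2}\le n^{-2}$.

In both cases, a union bound over $j$ finishes the proof. ∎

**Corollary 6.** *Under the assumptions of Theorem 2, Algorithm 1 succeeds w.h.p. with at most $(1+o(1))m_0+O(m_1)$ queries and total work $n^{1+o(1)}$.*

*Proof.* If block queries are used, apply Lemma 4 and then Lemma 5(i) with $\ell=k/\chi^3$. We have $\ell\ln n=o(m_0)$. In the sublinear regime this follows from $\Lambda\le\chi$, and in the linear regime from $\chi=\Theta(\ln n)$. Next, $k^2/\nu\ge\rho\to\infty$, so $k^2/\nu$ grows like a positive power of $n$. Hence $\sqrt\nu\ln n=o(m_0)$ as well.

If $\rho$ is bounded in the sublinear regime, take $\tau=0$ and $\ell=k=O(\nu/w)$. Whenever Lemma 5(ii) does not apply, we have $w^2\le wk=\rho\nu$ or $w<\sqrt n=\sqrt\nu$. Then $\sqrt\nu=O(\nu/w)$, so Lemma 5(i) uses $O(m_1)$ queries.

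In the linear regime with $W<\ln n$, the individual measurements use $O(m_1)$ queries. Each agent errs with probability at most $n^{-2}$ by Hoeffding's inequality.

Step III and the individual measurements need $O(n\ln n)$ arithmetic operations. ∎

### C. Lower Bounds for Bounded Multiplicities

The first bound limits the information in a single query.

**Lemma 7.** *On a $W$-bounded design, every algorithm fails w.h.p. if $m=o(L/\ln(2+\rho))$. The same holds if $\rho\to\infty$ and $m\le(1-\varepsilon)m_0$.*

*Proof.* In the linear regime assume $p>0$. Let $P(\cdot\mid\sigma)$ be the law of the results. Each result vector is decoded to only one candidate. Therefore, for every distribution $P^*$ and every real $z$,

$$\mathbb P(\text{success})\le\mathbb P\Big(\ln\frac{P(Y\mid\sigma)}{P^*(Y)}>z\Big)+e^{z-L}.\tag{2}$$

We construct $P^*$ as a product over the queries. Fix a query and drop its index. Put $\bar\rho=1+\rho$ and $\bar Y=\mathbb EY=g(q+\delta k/n)=\Theta(g\nu/n)$.

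The bits are negatively correlated, so $\operatorname{Var}X\le Wgk/n$. Also $\mathbb E|X-\mathbb EX|\le2gk/n$. Using $g\le n/2$ and $\min\{W,k\}\le w$, we get

$$(\mathbb E|X-\mathbb EX|)^2\le2wgk/n=O(\rho\bar Y).$$

Since $\mathbb EV\le\bar Y$, it follows that

$$\mathbb E\big|\sqrt Y-\sqrt{\bar Y}\big|\le\frac{\mathbb E|Y-\bar Y|}{\sqrt{\bar Y}}=O(\sqrt{\bar\rho}).\tag{3}$$

Let $\phi(y)=1+|\sqrt y-\sqrt{\bar Y}|/\sqrt{\bar\rho}$, and let $P^*(y)$ be proportional to $(1+y)^{-1/2}\phi(y)^{-2}$ on $\mathbb N_0$. The terms with $i^2\le y<(i+1)^2$ sum to at most $12\phi(i^2)^{-2}$. Hence the normalizing sum is $O(\sqrt{\bar\rho})$. By Theorem 14(a), $P(y\mid\sigma)=O((1+V)^{-1/2})$. Thus

$$\frac{P(Y\mid\sigma)}{P^*(Y)}\le O(\sqrt{\bar\rho})\sqrt{\frac{1+Y}{1+V}}\;\phi(Y)^2.$$

By (3), $\mathbb E\ln\phi(Y)=O(1)$. We also have $\mathbb E\big(\ln\frac{1+Y}{1+V}\big)_+=O(1)$, for the following reasons.

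- If $p>0$, then $V=\Omega(Y)$ by (1), because $Y\le X$ for $q=0$ and $Y\le g$ in general.
- If $p=0$, we are in the sublinear regime and $q>0$. Then $V=\Omega(Y)$ unless $X>g/2$. This event has probability at most $2k/n$ and contributes $O(k\ln n/n)=o(1)$.

Summing over the queries, the logarithm in (2) is at most $\frac m2\ln\bar\rho+Z$, where $Z\ge0$ and $\mathbb EZ=O(m)$. Under either hypothesis we have $m=o(L)$ and $\frac m2\ln\bar\rho\le(1-\varepsilon)L$, with $\varepsilon=1/2$ in the first case. Take $z=(1-\varepsilon/2)L$ in (2) and apply Markov's inequality. ∎

The second bound concerns the cost of locating the last one-agent.

**Lemma 8.** *If $q>0$, the success probability on a $W$-bounded design is*

$$O\Big(\min\Big\{\frac{mW}{n\ln n},\frac m{\sqrt{n\ln n}}\Big\}+n^{-1/4}\Big).$$

*Proof.* Reveal $k-1$ randomly chosen one-agents together with all their readings, and delete them from the queries. Let $g'_a$ be the new sizes, and discard empty queries. The last one-agent is uniform among the remaining $n'=n-k+1$ agents. Let $P_j$ be the law of the results if it is $j$, and let $P_0=\prod_a\mathrm{Bin}(g'_a,q)$. We claim that, with $\kappa=\delta^2/(q(1-q))$,

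$$\sum_y\frac{P_j(y)^2}{P_0(y)}\le e^{\kappa E_j},\qquad\text{where }E_j=\sum_a\frac{A_{aj}^2}{g'_a}.\tag{4}$$

Both sides factorize, so consider one query of size $g$ with $s$ copies of $j$. Place these copies at a uniformly random set $I$ of positions. By Cauchy–Schwarz, the left side of (4) can only increase if the whole vector of readings is observed instead of its sum. For that vector it equals $\mathbb E(1+\kappa)^{|I\cap I'|}$, where $I'$ is an independent copy of $I$. By Theorem 13(c), this is at most $(1+\kappa s/g)^s$, which proves (4).

Next,

$$\sum_jE_j\le mW,\qquad\sum_j\sqrt{E_j}\le\sum_a\sqrt{g'_a}\le m\sqrt\Gamma.$$

So the fraction of agents with $\kappa E_j>\frac12\ln n$ is at most a constant times the minimum in the statement.

For any other agent, let $\mathcal D_j$ be the set of results decoded as $j$. By (4) and Cauchy–Schwarz, $P_j(\mathcal D_j)\le n^{1/4}P_0(\mathcal D_j)^{1/2}$. The sets $\mathcal D_j$ are disjoint, so these agents contribute at most $n^{1/4}/\sqrt{n'}$ to the success probability. ∎

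*Proof of Theorem 2.* The upper bounds are Corollary 6. As $L\le k\ln n$, the condition $m_1=o(m_0)$ forces $\rho\to\infty$, and Lemma 7 gives the sharp lower bound.

Now let $m=o(m_0+m_1)$. Passing to subsequences, we distinguish three cases.

- In the sublinear regime with $\rho\ge1/2$, we have $m_0+m_1=O(L/\ln(2+\rho))$, and Lemma 7 applies.
- In the sublinear regime with $\rho<1/2$, we have $q>0$ and $w\in\{W,\lceil\sqrt{n\ln n}\,\rceil\}$. Since $m_0+m_1=O(n\ln n/w)$, Lemma 8 applies.
- In the linear regime, $m=o(m_0)$ is covered by Lemma 7. The case $m=o(m_1)$ is covered by Lemma 8, as we may assume $q>0$. ∎

### D. The Sparse GNC Case

Let $q>0$ and $\theta<1/2$. We show that $c(\theta)m_\circ$ is a sharp threshold.

For a finite non-negative vector $v$, let $\mathrm{tail}_t(v)$ be the sum of the squares of its entries after the $t$ largest have been removed. Call $v$ *feasible* if $\mathrm{tail}_t(v)\ge F_t$ for all $t\ge0$. Informally, a wrong candidate may share $t$ queries with one-agents, and the remaining queries must suffice to rule it out.

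**Lemma 9.** *The minimum of $\|v\|_1$ over all feasible $v$ is $c(\theta)$.*

*Proof.* We have

$$D_1=\tfrac12+(2-\sqrt2)\sqrt\theta,\qquad D_2=\tfrac12+\sqrt{2\theta}-\theta,\qquad D_3=\min\{2\theta,\tfrac34-\theta\}.$$

Thus $D_1\le D_2$, because $\sqrt\theta<2\sqrt2-2$. Further,

$$2D_1-D_2\ge\tfrac12+\theta-\tfrac14\sqrt\theta\ge\min\{2\theta,\tfrac12\}\ge D_3.$$

For $t\ge2$, the sequence $F_t=(\frac t{2(t-1)}-t\beta)_+$ is convex and non-increasing, so $D_3\ge D_4\ge\dots\ge0$.

For $z\in[D_1,D_2]$, let $v^{(z)}$ have the squared entries $z,z,D_2+D_3-z,D_4,D_5,\dots$. By the above, they are non-increasing. The tails of $v^{(z)}$ are $F_1+z,\ F_1,\ F_1-z,\ F_3,\ F_4,\dots$, so it is feasible. Its norm $\|v^{(z)}\|_1$ is concave in $z$ and therefore has minimum $c(\theta)$.

Now let $v$ be feasible and non-increasing, and let $z$ be the point of $[D_1,D_2]$ closest to $v_1^2$. We claim that every tail of $v$ is at least the corresponding tail of $v^{(z)}$. Only $t=0$ and $t=2$ need an argument.

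- For $t=0$, either $v_1^2\ge z$ and $\mathrm{tail}_0(v)\ge F_1+z$, or $z=D_1$ and $F_1+z=F_0$.
- For $t=2$, either $v_2^2\le v_1^2\le z$ and $\mathrm{tail}_2(v)\ge F_1-z$, or $z=D_2$ and $F_1-z=F_2$.

Finally, $\|v\|_1$ is a monotone function of the tails, since

$$4\|v\|_1=\int_0^\infty\sum_i\min\{v_i^2,y\}\,y^{-3/2}\,dy=\int_0^\infty\min_{t\ge0}\{ty+\mathrm{tail}_t(v)\}\,y^{-3/2}\,dy.\qquad∎$$

#### Achievability

Take a minimizer in Lemma 9 and delete its zero entries. Append one positive entry that is smaller than $\varepsilon$ and than all other entries. The resulting vector $v=(v_1,\dots,v_d)$ satisfies $\|v\|_1<c(\theta)+\varepsilon$ and $\mathrm{tail}_t(v)>F_t$ for $t<d$. Feasibility of the minimizer forces $F_{d-1}=0$, so $d\ge3$ and $R_d<0$.

**Lemma 10.** *There is $\eta\in(0,1/2)$ such that all $x\in[0,\theta]$ and $z\in\mathbb R^d$ with $\|z\|_2^2\le x+\eta$ satisfy*

$$\|z\|_2^2+\sum_{i=1}^d\min\{(v_i+z_i)_+^2,\ \beta+x\}\ge1-\theta+2x+\eta.$$

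*Proof.* By compactness, it suffices to prove strict inequality for $\eta=0$. Suppose that exactly $t$ of the minima equal $\beta+x$. Put $Z=\|z\|_2\le\sqrt x$ and $E=\mathrm{tail}_t(v)$. By the triangle inequality, the other minima sum to at least $(\sqrt E-Z)_+^2$. So it is enough to show

$$Z^2+(\sqrt E-Z)_+^2+(t-2)x>R_t.\tag{5}$$

For $t\ge2$, the left side is at least $(t-1)Z^2+(\sqrt E-Z)_+^2\ge\frac{t-1}tE$. This exceeds $R_t$, because $E>F_t$ for $t<d$ and $R_d<0$.

For $t\le1$, we have $Z\le\sqrt\theta\le\sqrt E/2$. In this range the left side of (5) decreases in both $Z$ and $x$. It is therefore larger than

$$\theta+(\sqrt{F_t}-\sqrt\theta)^2+(t-2)\theta=1-\tfrac t2+(t-1)\theta=R_t.\qquad∎$$

**Lemma 11.** *With this vector $v$, Algorithm 2 outputs $S$ w.h.p.*

*Proof.* Let $\xi_a=y_a-\mu_a(S)$. Given $A$ and $S$, these variables are independent, and

$$V_a\le q(1-q)\Gamma+k\max_iu_i=(1+o(1))q(1-q)\Gamma.$$

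Bernstein's inequality gives $\mathbb P(\xi_a^2\ge z)\le n^{-z+o(1)}$ uniformly for $z\in[0,1]$. Integrating, $\mathbb E\,n^{\min\{\xi_a^2,1\}}\le n^{o(1)}$. Put $Z_j=\prod_{a\ni j}n^{\min\{\xi_a^2,1\}}$. By Markov's inequality, w.h.p.

$$\sum_an^{\min\{\xi_a^2,1\}}\le n^{1/2+o(1)}\qquad\text{and}\qquad\sum_{j\in S}Z_j\le n^{\theta+o(1)}.\tag{6}$$

Condition on $S$, on the groups of the one-agents and on all results, and assume (6). The law of a result depends only on the size of its group and the number of one-agents in it. Hence the other agents are still assigned uniformly to the free places, independently in the layers.

Fix $\mathcal M\subseteq S$ and a set $\mathcal F$ disjoint from $S$, both of size $\ell=n^{\theta-x}$. Here $x\in[0,\theta]$. We compare $S$ with $(S\setminus\mathcal M)\cup\mathcal F$. All error terms below are uniform in $\mathcal M$ and $\mathcal F$.

The weights $\psi_a$ are determined by the conditioning and by $\mathcal M$. In each layer at most $\ell$ queries meet $\mathcal M$, and each has weight at most $\sqrt n/\ell$. Every other query has weight at most $n^{\min\{\xi_a^2,1\}}$. By (6), the weights of a layer sum to at most $n^{1/2+o(1)}$.

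In layer $i$, the members of $\mathcal F$ fall into any prescribed sequence of groups with probability at most $(\lceil n/B_i\rceil/(n-2k))^\ell\le n^{-\ell/2}$. Therefore $\mathbb E\prod_{j\in\mathcal F}\Psi_j\le n^{o(\ell)}$, and Markov's inequality gives

$$\mathbb P\big(S\text{ does not beat }(S\setminus\mathcal M)\cup\mathcal F\big)\le n^{o(\ell)}\prod_{j\in\mathcal M}\Psi_j^{-1}.\tag{7}$$

Call $j\in\mathcal M$ *regular* if $\sum_{a\ni j}\xi_a^2\le x+\eta$. Its query $a$ in layer $i$ satisfies $y_a-\mu_a(S\setminus\mathcal M)\ge v_i+\xi_a-o(1)$. Since $\sqrt n/\ell=n^{\beta+x}$, Lemma 10 shows that every regular $j$ satisfies

$$\Psi_j^{-1}\le Z_j\,n^{-(1-\theta+2x+\eta)+o(1)}.\tag{8}$$

An irregular agent has $Z_j\ge n^{x+\eta}$. By (6) there are at most $\ell n^{-\eta+o(1)}$ of them. For each of them, (8) holds with an extra factor $n^2$, because $\Psi_j,Z_j\ge1$. Together these factors amount to $n^{o(\ell)}$.

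Summing (7) over all $\mathcal M$ and $\mathcal F$ of size $\ell$ therefore gives at most

$$\binom n\ell\frac{(\sum_{j\in S}Z_j)^\ell}{\ell!}\,n^{-\ell(1-\theta+2x+\eta-o(1))}\le\Big(\frac{n^{1+\theta}}{\ell^2}\,n^{-(1-\theta+2x+\eta)+o(1)}\Big)^\ell=n^{-(\eta-o(1))\ell}.$$

The sum over $\ell\ge1$ tends to zero. ∎

#### Failure of All Designs

**Lemma 12.** *Let $0<\varepsilon<1/2$. If $m\le(1-2\varepsilon)c(\theta)m_\circ$, then every algorithm fails w.h.p.*

*Proof.* Write $c=c(\theta)$ and $\alpha=1-\varepsilon$. We will find many one-agents whose signal is partly cancelled by the noise, and show that they cannot be identified even if all other one-agents are known.

*Step 1: Binomial results.* Put $f_{aj}=A_{aj}/g_a$ and $f_a(K)=\sum_{j\in K}f_{aj}$. Since $\mathbb E\sum_af_a(S)=mk/n=o(1)$, w.h.p. $\sum_af_a(S)=o(1)$. For such $S$, Theorem 14(b) shows that $Y_a$ is within total variation distance $O(f_a(S))$ of $\mathrm{Bin}(g_a,q+\delta f_a(S))$. These distances sum to $o(1)$.

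A binomial variable with $g_a$ trials can be simulated from one with $\Gamma$ trials by subsampling, without knowing the success probability. It therefore suffices to prove the lemma for conditionally independent results

$$Y_a\sim\mathrm{Bin}(\Gamma,q+\delta f_a(S)).$$

For this model put $y_a=(Y_a-q\Gamma)/\lambda$, $\mu_{aj}=f_{aj}n/m_\circ$ and $\mu_a(K)=\sum_{j\in K}\mu_{aj}$. Let $P_a(\cdot\mid K)$ be the law of $Y_a$ when $K$ is the set of one-agents. By Theorem 14(c), uniformly for bounded $y_a$ and $\mu_a(K)$,

$$P_a(Y_a\mid K)=\frac{1+o(1)}{\sqrt{2\pi\Gamma q(1-q)}}\;n^{-(y_a-\mu_a(K))^2}.\tag{9}$$

*Step 2: A violated constraint.* The columns $\mu_{\cdot j}$ have average $\ell_1$-norm $m/m_\circ<\alpha^2c$. So at least $\varepsilon n$ of them have norm below $\alpha c$. By Lemma 9, each of these satisfies

$$\mathrm{tail}_t(\mu_{\cdot j})<\alpha^2F_t$$

for some $t$. This forces $R_t>0$, which leaves finitely many values of $t$. Passing to a subsequence, one fixed $t$ serves for a set $U$ of $\Omega(n)$ such agents.

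Put $s=\sqrt{\theta/F_t}$ if $t\le1$ and $s=1/t$ if $t\ge2$, and let $x=s^2F_t$. Substitution, with $R_t\le R_2=\theta$ for $t\ge2$, shows that

$$0<s\le\tfrac12,\qquad0<x\le\theta,\qquad tx+(1-2s)F_t=R_t.\tag{10}$$

*Step 3: Faint agents.* Fix a small constant $\eta>0$. Call query $a$ *heavy* for $j\in U$ if $\mu_{aj}\ge\eta$. There are at most $c/\eta$ such queries. The $t$ heavy queries with the largest $\mu_{aj}$ are the *head queries* of $j$; if there are fewer than $t$, we take all of them. The other heavy queries are its *tail queries*. The sum of $\mu_{aj}^2$ over the tail queries is at most $\alpha^2F_t$.

Call $j\in U\cap S$ *isolated* if

$$\sum_a\mu_{aj}\,\mu_a(S\setminus\{j\})\le n^{-\beta/2}.$$

Given $j\in S$, the left side has expectation at most $ck/m_\circ=O(n^{-\beta})$. Since $|U\cap S|=\Omega(k)$ w.h.p., Markov's inequality shows that w.h.p. there are $\Omega(k)$ isolated agents. Condition on a set $S$ with this property and with $\sum_af_a(S)=o(1)$.

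If $a$ is heavy for an isolated agent $j$, then $\mu_a(S\setminus\{j\})=o(1)$. In particular, distinct isolated agents have disjoint sets of heavy queries.

Call an isolated agent $j$ *faint* if $y_a$ is within $1/\sqrt{\ln n}$ of $\mu_{aj}$ in each of its head queries, and within $1/\sqrt{\ln n}$ of $(1-s)\mu_{aj}$ in each of its tail queries. Each window contains $\Theta(\sqrt n)$ possible results. By (9), the isolated agents are faint independently, each with probability at least $n^{-\alpha^2x-o(1)}$. As $\alpha^2<\alpha$, w.h.p. there are at least

$$\ell=\lceil n^{\theta-\alpha x}\rceil$$

faint agents.

*Step 4: A likelihood bound.* Let $\mathcal M$ be any set of $\ell$ isolated agents, and put $K=S\setminus\mathcal M$. Call a query *light* if it is heavy for no member of $\mathcal M$. Then

$$\sum_{a\text{ light}}\mu_a(\mathcal M)^2\le\sum_{j\in\mathcal M}\sum_a\mu_{aj}\big(\eta+\mu_a(S\setminus\{j\})\big)\le2c\eta\ell.$$

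Consequently $\sum_{a\text{ light}}\Gamma f_a(\mathcal M)^2=O(\eta\ell\ln n)$. Here and below, implicit constants do not depend on $\eta$.

The function $\ln(P_a(Y_a\mid S)/P_a(Y_a\mid K))$ is affine in $Y_a$. Its slope is $O(f_a(\mathcal M))$, and its mean, a binomial relative entropy, is $O(\Gamma f_a(\mathcal M)^2)$. Apply Hoeffding's inequality to the individual trials. For a suitable constant $C$, it gives

$$\sum_{a\text{ light}}\ln\frac{P_a(Y_a\mid S)}{P_a(Y_a\mid K)}\le C\sqrt\eta\,\ell\ln n\tag{11}$$

with probability at least $1-n^{-\ell}$. There are at most $k^\ell\le n^{\ell/2}$ choices of $\mathcal M$. So w.h.p. (11) holds for all of them simultaneously.

Now let $\mathcal M$ consist of $\ell$ faint agents, and let $\mathcal H$ be the set of their head queries. Define a product distribution $P^*_{K,\mathcal H}$ as follows. For $a\in\mathcal H$, it is uniform on the results with $|y_a|\le c+1$. For $a\notin\mathcal H$, it equals $P_a(\cdot\mid K)$.

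Consider the ratio $P(Y\mid S)/P^*_{K,\mathcal H}(Y)$. By (9), a head query contributes a factor $O(\sqrt{\ln n})$. A tail query of $j$ contributes

$$n^{((1-s)^2-s^2)\mu_{aj}^2+o(1)}=n^{(1-2s)\mu_{aj}^2+o(1)}.$$

The light queries are controlled by (11). We conclude that w.h.p. there are a set $K$ of $k-\ell$ agents and a set $\mathcal H$ of at most $t\ell$ queries with

$$P(Y\mid S)\le\Phi\,P^*_{K,\mathcal H}(Y),\qquad\text{where }\Phi=n^{\ell(\alpha(1-2s)F_t+2C\sqrt\eta)}.\tag{12}$$

*Step 5: Counting.* Every result vector is decoded to only one set. Summing (12) over the result vectors and over all pairs $(K,\mathcal H)$ gives

$$\mathbb P(\text{success})\le o(1)+\Phi\,\frac{\binom n{k-\ell}}{\binom nk}\sum_{i\le t\ell}\binom mi\le o(1)+\Phi\Big(\frac k{n-k}\Big)^\ell\Big(\frac{e\,c\,m_\circ}\ell\Big)^{t\ell}.$$

By (10), the base-$n$ logarithm of the last term, divided by $\ell$, equals

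$$\alpha(1-2s)F_t-(1-\theta)+t(\beta+\alpha x)+2C\sqrt\eta+o(1)=-\varepsilon R_t+2C\sqrt\eta+o(1).$$

For small $\eta$ this is negative and bounded away from zero. ∎

*Proof of Theorem 1.* Lemmas 11 and 12 give the third row. For the other claims apply Theorem 2 with $W=\Gamma$, which imposes no further restriction on the design. Then $\rho=k$ in the first row, $\rho=k^2/n$ in the second and $\rho=\Theta(n)$ in the fourth. In each of these cases $m_1=o(m_0)$, and $m_0$ is asymptotic to the stated threshold.

For the GNC with $\theta=1/2$ we have $\rho\to1$, so $m_0+m_1=\Theta(\sqrt n\ln n)$. For $\theta<1/2$ we have $\rho\to0$, so $m_0+m_1=\Theta(\sqrt{n\ln n})$. The work bound is part of Corollary 6. Steps II and III each need a constant number of message exchanges within blocks or groups. ∎

## V. Conclusion

With the noise model and the maximum query size of [1], the number of queries can be reduced by a factor of order $\ln n$ for the sublinear Z-channel, of order $\ln^2n$ in the linear regime, and by a power of $n$ for the sublinear GNC. Our lower bounds show that no non-adaptive design does better. The gain comes from the design: we make no claim about better decoders for the uniform design of [1]. All results are asymptotic, and the parameters are not tuned for small $n$.

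Three questions remain open. We do not know whether the constant $c(\theta)$ can be attained in polynomial time. We have not determined the constant for the GNC at $\theta=1/2$. Finally, Theorem 2 gives only the order when $m_1$ is not negligible, which includes all bounded $W$.

## Appendix

**Theorem 13 (Tail bounds; see [19]).** *Let $z>0$.*

*(a) (Bernstein.) If $X$ is a sum of independent Bernoulli variables and has variance at most $V$, then*

$$\mathbb P(|X-\mathbb EX|\ge z)\le2\exp\Big(-\frac{z^2}{2V+2z/3}\Big).$$

*(b) (Hoeffding.) If $X$ is a sum of independent variables with ranges of lengths $l_i$, then*

$$\mathbb P(X-\mathbb EX\ge z)\le\exp\Big(-\frac{2z^2}{\sum_il_i^2}\Big).$$

*(c) If $X$ is hypergeometric and $X'$ is binomial with the same number of draws and the same mean, then $\mathbb Ef(X)\le\mathbb Ef(X')$ for every convex $f$. In particular, the bounds that (a) and (b) give for $X'$ also hold for $X$.*

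**Theorem 14 (Sums of Bernoulli variables).** *Let $X$ be a sum of $g$ independent Bernoulli variables with means $p_1,\dots,p_g$. Let $\bar p$ be the average of these means and $V=\operatorname{Var}X$.*

*(a) We have $\max_y\mathbb P(X=y)=O((1+V)^{-1/2})$, with an absolute constant.*

*(b) (Ehm [20].) If $0<\bar p<1$, the total variation distance between $X$ and $\mathrm{Bin}(g,\bar p)$ is at most*

$$\frac{\sum_i(p_i-\bar p)^2}{(g+1)\bar p(1-\bar p)}.$$

*(c) (De Moivre–Laplace [21, Ch. VII].) If all $p_i$ equal $\bar p$, and $\bar p$ stays bounded away from $0$ and $1$, then, uniformly for integers $y$ with $|y-g\bar p|=O(\sqrt{g\ln g})$,*

$$\mathbb P(X=y)=\frac{1+o(1)}{\sqrt{2\pi V}}\exp\Big(-\frac{(y-g\bar p)^2}{2V}\Big)\qquad(g\to\infty).$$

Part (a) follows by Fourier inversion from $|\mathbb Ee^{\mathrm itX}|\le e^{-V(1-\cos t)}\le e^{-2Vt^2/\pi^2}$ for $|t|\le\pi$.
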